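# Poisson Subsampled Rényi Differential Privacy at Real Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study privacy amplification by Poisson subsampling for a mechanism known only through its Rényi differential privacy (RDP) curve. For integer orders $\alpha$, Zhu & Wang (2019) proved a general bound that is tight up to a factor of 3 inside a logarithm, and Steinke (2022) removed that factor. Other orders are handled by rounding or interpolation, which can lose an unbounded factor. We give an explicit bound for every real $\alpha\ge2$. It equals the exact formula at integers, is always tight within a factor of 2, and has relative error $O(2^{-\alpha})$. We then determine the best possible relative error. For $\alpha\ge3$ with fractional part $\theta$, it is $\theta(1-\theta)(3+2\sqrt2)^{-\alpha}$, up to a factor polynomial in $\alpha$. The lower bound applies to every function of the RDP curve. For $1<\alpha<2$, no function of the curve is tight within any constant factor.

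## 1. Introduction

Subsampling and RDP are used together in many analyses of private learning. Each iteration runs a mechanism $\mathcal M$ on a batch that contains each individual independently with probability $\gamma$. The moments accountant (Abadi et al., 2016) adds up the RDP of the iterations and then optimizes over the order $\alpha$. The best order is rarely an integer.

For the Gaussian mechanism, Mironov et al. (2019) compute the subsampled RDP at every real order from the Gaussian densities. The general theorems use only the RDP curve of $\mathcal M$. They rest on the binomial theorem and therefore need an integer $\alpha$. This applies to Theorem 5 of Zhu & Wang (2019) and to its sharp form, Theorem 34 of Steinke (2022). At other orders, one rounds up or interpolates between the two adjacent integers (Wang et al., 2019). Both methods need a guarantee at order $\lceil\alpha\rceil$, which may not exist. Both can also be arbitrarily loose near the phase transition of the subsampled curve.

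This paper removes the restriction to integers and determines what removing it must cost. The *slack* of a bound is its worst relative error over all sampling rates and all mechanisms that attain their RDP curve (Definition 1). Our contributions are as follows.

1. We prove an explicit bound for all mechanisms, all $\gamma$ and all real $\alpha\ge2$. It reads the curve at $\lceil\alpha\rceil-1$ orders in $[2,\alpha]$. Its slack is zero at integers, 6.1% at $\alpha=3.5$, 0.54% at $\alpha=5.5$, and $O(2^{-\alpha})$ in general. Rounding and interpolation have infinite slack at every non-integer $\alpha>2$.

2. We construct a second bound, with slack $O(\sqrt\alpha\,(3+2\sqrt2)^{-\alpha})$.

3. We show that the base $3+2\sqrt2$ is optimal, even among nonlinear bounds that read the entire curve. The restriction to $\alpha\ge2$ is also necessary, and so is the factor of 2 just above $\alpha=2$.

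## 2. Background and Problem Setup

**Rényi differential privacy.** Two datasets are neighbors if one is obtained from the other by adding an individual. For $s>1$, let
$$D_s(P\|Q)=\frac1{s-1}\log\mathbb E_Q[(dP/dQ)^s],$$
with value $\infty$ unless $P\ll Q$. A mechanism $\mathcal M$ *obeys* a curve $\epsilon:(1,\infty)\to[0,\infty]$ if $D_s(\mathcal M(X)\|\mathcal M(X'))\le\epsilon(s)$ for all $s>1$ and all ordered pairs of neighbors (Mironov, 2017). The smallest such curve is denoted $\epsilon_{\mathcal M}$.

We say that $\mathcal M$ *attains* $\epsilon$ if it obeys $\epsilon$ and, for some individual $\star$,
$$D_s(\mathcal M(\{\star\})\|\mathcal M(\emptyset))=\epsilon(s)\quad\text{for all }s>1.$$
For example, a count with Gaussian or Laplace noise attains its usual curve. The existing bounds are tight for mechanisms of this kind.

**Subsampled RDP.** For $0<\gamma<1$, write $\mathcal M_\gamma=\mathcal M\circ\mathsf{PoissonSample}$. For integer $\alpha\ge2$, Steinke (2022) proved
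$$\epsilon_{\mathcal M_\gamma}(\alpha)\le\frac1{\alpha-1}\log\Big\{1+\sum_{\ell=2}^\alpha\binom\alpha\ell\gamma^\ell(1-\gamma)^{\alpha-\ell}\big(e^{(\ell-1)\epsilon(\ell)}-1\big)\Big\}.\tag{1}$$
Zhu & Wang (2019) had shown that the right side is a lower bound when $\epsilon$ is attained. They had also proved (1) under a sign condition on odd moments. Analyses based on dominating pairs (Zhu et al., 2022) and mechanism-specific analyses (Schuchardt et al., 2024) can be exact, but they use more information than the RDP curve.

The following definition measures tightness at any order.

**Definition 1 (Slack).** *A* black-box bound *at order $\alpha$ is any function $B(\gamma,\epsilon)$ such that $\epsilon_{\mathcal M_\gamma}(\alpha)\le B(\gamma,\epsilon)$ whenever $\mathcal M$ obeys $\epsilon$. Its* slack *is the least $\eta\in[0,\infty]$ such that*
$$B(\gamma,\epsilon)\le(1+\eta)\,\epsilon_{\mathcal M_\gamma}(\alpha)$$
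*for all $\gamma$, all $\epsilon$, and all $\mathcal M$ that attain $\epsilon$. Let $\eta^*(\alpha)$ be the infimum of the slack over all black-box bounds.*

Thus (1) says that $\eta^*(\alpha)=0$ at integers.

**Notation.** Throughout,
$$\beta=\alpha-2,\qquad\theta=\alpha-\lfloor\alpha\rfloor,\qquad\tau=\theta(1-\theta),\qquad\rho=3+2\sqrt2.$$
We write $T_k$ for the Chebyshev polynomial of degree $k$. It has the parity of $k$, and $\rho^k/4\le T_k(\sqrt2)^2\le\rho^k$.

## 3. Main results

At a non-integer order the binomial series has negative coefficients, so upper bounds on moments cannot be substituted into it. We replace it with a finite sum whose coefficients are positive and whose exponents are real.

**Definition 2 (Majorant).** *An $\eta$-majorant of order $\alpha\ge2$ is a finite sum $F(y)=\sum_iw_iy^{s_i-2}$, with $w_i>0$ and $2\le s_i\le\alpha$, such that*
$$(1+y)^\beta\le F(y)\le(1+\eta)(1+y)^\beta\qquad(y>0).$$
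*Its associated bound is*
$$B_F(\gamma,\epsilon)=\frac1{\alpha-1}\log\Big\{1+\sum_i\frac{\alpha(\alpha-1)}{s_i(s_i-1)}\,w_i\,\gamma^{s_i}(1-\gamma)^{\alpha-s_i}\big(e^{(s_i-1)\epsilon(s_i)}-1\big)\Big\}.\tag{2}$$

**Lemma 3.** *If $F$ is an $\eta$-majorant, then $B_F$ is a black-box bound with slack at most $\eta$. When $\mathcal M$ attains $\epsilon$, we also have $B_F\le\epsilon_{\mathcal M_\gamma}(\alpha)+\frac{\log(1+\eta)}{\alpha-1}$.*

*Proof.* If some $\epsilon(s_i)$ is infinite, the bound is trivially valid, and a mechanism attaining $\epsilon$ has $\epsilon_{\mathcal M_\gamma}(\alpha)=\infty$. So assume that all are finite. Write the sum in (2) as $H=\sum_iC_i(e^{(s_i-1)\epsilon(s_i)}-1)$.

Fix neighbors $X$ and $X\cup\{\star\}$, and let $Y$ be a Poisson sample of $X$. Let $Q$ and $P$ be the laws of $\mathcal M(Y)$ and $\mathcal M(Y\cup\{\star\})$. The two outputs of $\mathcal M_\gamma$ have laws $Q$ and $P_\gamma=(1-\gamma)Q+\gamma P$. By joint convexity of $e^{(s-1)D_s}$, both $D_s(P\|Q)$ and $D_s(Q\|P)$ are at most $\epsilon(s)$. In particular, $P$ and $Q$ are mutually absolutely continuous. Put $L=dP/dQ$.

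*Forward direction.* For $x>0$ define
$$a(x)=(1-\gamma+\gamma x)^\alpha-1-\alpha\gamma(x-1),\qquad h(x)=\sum_iC_i\big(x^{s_i}-1-s_i(x-1)\big).$$
With $y=\gamma x/(1-\gamma)$,
$$a''(x)=\alpha(\alpha-1)\gamma^2(1-\gamma)^\beta(1+y)^\beta,\qquad h''(x)=\alpha(\alpha-1)\gamma^2(1-\gamma)^\beta F(y).$$
Both functions and their first derivatives vanish at $x=1$. Integrating twice gives $a\le h\le(1+\eta)a$. Since $\mathbb E_QL=1$,
$$e^{(\alpha-1)D_\alpha(P_\gamma\|Q)}-1=\mathbb E_Q\,a(L)\le\mathbb E_Q\,h(L)\le H.$$
Exchanging $P$ and $Q$ gives $\mathbb E_Q\,a^*(L)\le H$, where $a^*(x)=x\,a(1/x)$.

*Reverse direction.* The reduction to the two forward divergences is due to Steinke (2022, Section 6.5); we include a proof. We have $e^{(\alpha-1)D_\alpha(Q\|P_\gamma)}-1=\mathbb E_Q\,\tilde a(L)$, where
$$\tilde a(x)=(1-\gamma+\gamma x)^{1-\alpha}-1+(\alpha-1)\gamma(x-1).$$
Let $\kappa=\gamma(3+2\beta)/(3+2\gamma\beta)\in(0,1)$. Repeated use of the weighted AM–GM inequality gives
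$$\begin{aligned}
\frac{(1-\kappa)a''(x)+\kappa\,(a^*)''(x)}{\alpha(\alpha-1)\gamma^2}
&=(1-\kappa)(1-\gamma+\gamma x)^\beta+\kappa x^{-3}(1-\gamma+\gamma/x)^\beta\\
&\ge(1-\kappa)x^{\gamma\beta}+\kappa x^{-3-\gamma\beta}\\
&\ge x^{-\gamma(\alpha+1)}\ \ge\ (1-\gamma+\gamma x)^{-\alpha-1}=\frac{\tilde a''(x)}{\alpha(\alpha-1)\gamma^2}.
\end{aligned}$$
Integrating twice from 1 gives $\tilde a\le(1-\kappa)a+\kappa a^*$. Hence $\mathbb E_Q\,\tilde a(L)\le H$.

*Tightness.* If $\mathcal M$ attains $\epsilon$, take $X=\emptyset$. Then $H=\mathbb E_Q\,h(L)\le(1+\eta)A$, where $A=\mathbb E_Q\,a(L)$. Both claims follow, because $1+(1+\eta)A$ is at most $(1+A)^{1+\eta}$ and at most $(1+\eta)(1+A)$. □

At $\alpha=2$, take $F=1$. For larger orders, a majorant comes from one tridiagonal eigenvalue problem that depends only on $\alpha$.

**Theorem 4 (General upper bound).** *Let $\alpha>2$ be real and $m=\lceil\beta\rceil$. Let $S$ be the symmetric tridiagonal matrix indexed by $0,\dots,m$, with zero diagonal and*
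$$S_{j,j+1}=\sqrt{(j+1)(\beta-j)}\quad(0\le j\le m-2),\qquad S_{m-1,m}=\sqrt{\beta(\beta-m+1)}.$$
*Let $\lambda_0<\dots<\lambda_m$ be its eigenvalues, and let $v_i$ be coordinate $0$ of a unit eigenvector for $\lambda_i$. Put*
$$Z=2\sum_{j=0}^{m-1}\binom{\beta-1}j,\qquad s_i=2+\frac{\beta+\lambda_i}2,\qquad w_i=Zv_i^2.$$
*Then, for every $\gamma$ and every $\mathcal M$ obeying $\epsilon$, the right side of (2) is an upper bound on $\epsilon_{\mathcal M_\gamma}(\alpha)$. Its slack is at most $\eta_\alpha=2^{-\beta}Z-1$, and*
$$\eta_\alpha=2^{3-\alpha}-1\quad(2<\alpha\le3),\qquad\qquad\eta_\alpha\le\frac{\tau\,2^{3-\alpha}}{\lfloor\alpha\rfloor-1}\quad(\alpha\ge3).$$

The proof is in Appendix A. The construction is a Gauss–Lobatto rule (Golub, 1973) for a formal binomial distribution with $\beta$ trials. That distribution does not exist for non-integer $\beta$, so we prove the error bound directly. Hara & Hino (2010) give a different fractional binomial formula, with equally spaced exponents. Its relative error at $y=0$ equals the distance of the spacing from 1.

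**Remark 5 (Special cases).** At integer $\alpha$ we have $\eta_\alpha=0$, so $F=(1+y)^\beta$ and (2) is exactly (1). For $2<\alpha\le3$, the majorant is $1+y^\beta$, and the theorem reads
$$\epsilon_{\mathcal M_\gamma}(\alpha)\le\frac1{\alpha-1}\log\Big\{1+\binom\alpha2\gamma^2(1-\gamma)^{\alpha-2}(e^{\epsilon(2)}-1)+\gamma^\alpha(e^{(\alpha-1)\epsilon(\alpha)}-1)\Big\}.$$
For $3<\alpha\le4$, the majorant is $1+(2\beta-2)y^{\beta/2}+y^\beta$.

A second construction has a better exponent.

**Theorem 6 (Upper bound with the optimal exponent).** *For every non-integer $\alpha>10$ there is an $\eta$-majorant with*
$$\eta\le300\,\tau\sqrt\alpha\;\rho^{\,6-\lfloor\alpha\rfloor}.$$
*Each of its orders $s_i$ is an integer or differs from $\alpha$ by an integer.*

Appendix B gives the construction. It passes from the expansion of $(1+y)^\beta$ at $0$ to its expansion at $\infty$ by means of a rational approximation to $y^\theta$.

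**Theorem 7 (Lower bound).**

*(a) If $1<\alpha<2$, then $\eta^*(\alpha)=\infty$.*

*(b) If $2<\alpha<3$, then $1+\eta^*(\alpha)\ge\big(\binom\alpha2+1\big)/(2^\alpha-1-\alpha)$.*

*(c) For every $\alpha>2$,*
$$\eta^*(\alpha)\ge\frac{\tau\,\rho^{-\lfloor\alpha\rfloor-2}}{(\alpha+1)(\alpha+2)}.$$

The proof, in Appendix C, constructs two mechanisms. The first is at least as private as the second at every order, yet it is less private at order $\alpha$ after subsampling.

**Corollary 8 (The cost of a non-integer order).** *There are absolute constants $c,C>0$ such that, for all real $\alpha\ge3$,*
$$c\,\alpha^{-2}\,\frac{\theta(1-\theta)}{(3+2\sqrt2)^\alpha}\ \le\ \eta^*(\alpha)\ \le\ C\,\alpha^{1/2}\,\frac{\theta(1-\theta)}{(3+2\sqrt2)^\alpha}.$$
*Moreover, $\sup_{\alpha\ge2}\eta^*(\alpha)=\lim_{\alpha\downarrow2}\eta^*(\alpha)=1$.*

*Proof.* The lower bound is Theorem 7(c). For the upper bound, use Theorem 4 when $\alpha\le10$ or $\alpha$ is an integer, and Theorem 6 otherwise. Finally, $\eta_\alpha<1$ for all $\alpha>2$, while the right side of Theorem 7(b) tends to 2 as $\alpha\downarrow2$. □

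## 4. Examples and Discussion

**Comparing RDP bounds.** For integer $k$, let $K(k)$ be the logarithm in (1) at order $k$. Rounding gives the bound $K(\lceil\alpha\rceil)/(\lceil\alpha\rceil-1)$. Interpolation gives
$$\frac{(1-\theta)K(\lfloor\alpha\rfloor)+\theta K(\lceil\alpha\rceil)}{\alpha-1}.$$

Both have infinite slack at every non-integer $\alpha>2$. Take the Gaussian curve $\epsilon(s)=gs$ and $\gamma=e^{-g(\alpha-1)}$, so that
$$\gamma^se^{(s-1)\epsilon(s)}=e^{gs(s-\alpha)}.$$
Since every $s_i\le\alpha$, the bound (2) stays bounded as $g\to\infty$, and hence so does the true RDP. In contrast, $K(\lceil\alpha\rceil)\ge g\lceil\alpha\rceil(1-\theta)\to\infty$.

The difference is already visible at moderate parameters. For the curve $\epsilon(s)=2s$, direct evaluation gives:

| $\alpha$ | $\gamma$ | Rounding | Interpolation | Theorem 4 |
|---|---|---|---|---|
| 2.5 | 0.01 | 0.0822 | 0.0566 | 0.0185 |
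| 3.5 | 0.005 | 0.957 | 0.579 | 0.126 |

We do not claim that (2) is the smallest of these bounds on every input. On an attained curve, however, no valid bound beats it by more than the factor $1+\eta_\alpha$.

**Concentrated DP.** Suppose $\mathcal M$ satisfies $\epsilon_{\mathcal M}(s)\le s/(2\sigma^2)$ for $2\le s\le\alpha$. The Gaussian mechanism with noise multiplier $\sigma$ attains the curve $s/(2\sigma^2)$. So the subsampled RDP of $\mathcal M$ at order $\alpha$ is at most $1+\eta_\alpha$ times that of the Gaussian mechanism. With this correction, the Gaussian accountant of Mironov et al. (2019) applies to all such mechanisms at real orders $\alpha>2$.

## 5. Conclusion

The general Poisson subsampling theorem extends to all real orders $\alpha\ge2$ with exponentially small relative error. The optimal base of the exponential is $3+2\sqrt2$.

Two quantitative questions remain. The two sides of Corollary 8 differ by a factor of order $\alpha^{5/2}$. Also, the constant in Theorem 6 is large, so Theorem 4 gives the better guarantee at small orders; a single rule that is best in both ranges would be useful. As in earlier work, our bounds are valid for all curves, while our tightness statements concern attained curves.

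## A. Proof of Theorem 4

By Lemma 3, it suffices to show that $F(y)=\sum_iw_iy^{s_i-2}$ is an $\eta_\alpha$-majorant and to estimate $\eta_\alpha$.

**A birth–death chain.** Let $J$ be the tridiagonal matrix with zero diagonal and
$$J_{j,j+1}=\beta-j\quad(0\le j<m),\qquad J_{j,j-1}=j\quad(1\le j<m),\qquad J_{m,m-1}=\beta.$$
For integer $\beta$, this is the matrix of the Ehrenfest urn. The displayed entries are positive and every row sums to $\beta$. A diagonal similarity takes $J$ to $S$. Hence $|\lambda_i|\le\beta$, so $s_i\in[2,\alpha]$. An eigenvector of $S$ is determined by its coordinate $0$, so the eigenvalues are simple and $v_i\ne0$.

Let $u(t)=e^{tJ}e_0$. Its coordinates are nonnegative for $t\ge0$, and
$$u_0(t)=\sum_iv_i^2e^{\lambda_it}.$$
This function is even, because conjugation by $\operatorname{diag}((-1)^j)$ takes $J$ to $-J$. With the conventions $u_{-1}=0$ and $u_{m+1}=u_{m-1}$, we have
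$$u_j'=ju_{j-1}+(\beta-j)u_{j+1}\qquad(0\le j\le m).\tag{3}$$

The matrix $J-\beta I$ generates an irreducible Markov chain. Detailed balance gives its stationary distribution:
$$\pi_j=\pi_0\binom\beta j\quad(j<m),\qquad\pi_m=\pi_0\binom{\beta-1}{m-1}.$$
By Pascal's rule, $\pi_0=1/Z$. Since $e^{-\beta t}u_0(t)\to\pi_0$,
$$\lim_{t\to\infty}\frac{u_0(t)}{\cosh^\beta t}=\frac{2^\beta}Z.\tag{4}$$

**The ratio is monotone.** Put $d_j=u_{j+1}\cosh t-u_j\sinh t$ for $0\le j\le m$. By (3),
$$d_j'=j\,d_{j-1}+(\beta-1-j)\,d_{j+1}\qquad(0\le j\le m-1),$$
where the first term is absent for $j=0$. Also $d_{m-1}+d_m=e^{-t}(u_{m-1}+u_m)$. The last equation of the system therefore becomes
$$d_{m-1}'=(m-1)d_{m-2}+(m-\beta)d_{m-1}-(m-\beta)e^{-t}(u_{m-1}+u_m).$$

Thus $\mathbf d=(d_0,\dots,d_{m-1})$ solves $\mathbf d'=A\mathbf d-f$ with $\mathbf d(0)=0$. Because $m-1<\beta\le m$, the constant matrix $A$ and the vector $f(t)$ have nonnegative entries for $t\ge0$. Hence
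$$\mathbf d(t)=-\int_0^te^{(t-r)A}f(r)\,dr\le0.$$
It follows that $(u_0/\cosh^\beta t)'=\beta d_0/\cosh^{\beta+1}t\le0$ for $t\ge0$.

The ratio equals 1 at $t=0$. By (4) and evenness,
$$(2\cosh t)^\beta\le Zu_0(t)\le2^{-\beta}Z\,(2\cosh t)^\beta\qquad(t\in\mathbb R).$$
Multiply by $e^{\beta t}$ and set $y=e^{2t}$. This gives $(1+y)^\beta\le F(y)\le(1+\eta_\alpha)(1+y)^\beta$.

**The size of $\eta_\alpha$.** If $m=1$, then $Z=2$. If $\beta$ is an integer, then $Z=2^\beta$. Otherwise $\beta=n+\theta$ with $n=m-1\ge1$. Taylor's theorem for $(1+x)^{\beta-1}$ at $x=1$ gives
$$\big|Z/2-2^{\beta-1}\big|\le\left|\binom{\beta-1}{n+1}\right|=\frac{\tau\prod_{j=1}^{n-1}(\theta+j)}{(n+1)!}\le\frac\tau{n+1}.$$
Dividing by $2^{\beta-1}$ completes the proof. □

## B. Proof of Theorem 6

Write $\beta=n+\theta$ with $0<\theta<1$, and set $k=n-4=\lfloor\alpha\rfloor-6$ and $d=k+2$.

The next lemma uses the classical description of multipoint Padé approximants by orthogonal polynomials (see Totik, 2005; Beckermann et al., 2021). We prove the particular estimates that we need.

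**Lemma 9.** *There are polynomials $U,V$ with nonnegative coefficients, $\deg U\le d-1$ and $\deg V=d$, such that*
$$0\le y^\theta V(y)-yU(y)\le\sqrt{2\tau}\;y^{-1/2}(1+y)^n\quad(y>0),\qquad V(1)\ge\frac{(2\rho)^k}{4\sqrt\tau}.$$

*Proof.* **Interpolation points.** Define
$$p(z)=(1+z^2)^{k/2}\,T_k\Big(\frac{1-z}{\sqrt{1+z^2}}\Big).$$
By parity, $p$ is a polynomial of degree at most $k$. The argument of $T_k$ maps $(0,\infty)$ bijectively onto $(-1,1)$. So $p$ has degree $k$, all its zeros are positive, and
$$p(z)^2\le(1+z^2)^k\quad(z\ge0),\qquad p(-1)^2=2^kT_k(\sqrt2)^2\ge(2\rho)^k/4.\tag{5}$$
Define the polynomials
$$\omega(y)=(1-y)^2p(\sqrt y)\,p(-\sqrt y),\qquad R(y)=\tfrac12\,y\,\big(p(\sqrt y)^2+p(-\sqrt y)^2\big),$$
of degrees $d$ and $d-1$. For $x\ge0$ and $y>0$,
$$\omega(-x)=(1+x)^2|p(i\sqrt x)|^2>0,\qquad\frac{|R(-x)|}{\omega(-x)}\le\frac x{(1+x)^2},\qquad R(y)\ge\tfrac12\,y\,p(-\sqrt y)^2>0.\tag{6}$$

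**The polynomial $V$.** On $(0,\infty)$, let
$$\mu(dx)=\frac{\sin\pi\theta}\pi\,x^{\theta-1}dx,\qquad\nu(dx)=\frac{\mu(dx)}{\omega(-x)^2}.$$
Then $\int\mu(dx)/(x+y)=y^{\theta-1}$, and $\nu$ has finite moments up to order $2d-1$. Hence there is a polynomial $V$ of degree $d$ with
$$\int V(-x)\,x^j\,d\nu=0\qquad(0\le j<d).$$
The function $V(-x)$ changes sign $d$ times on $(0,\infty)$. Otherwise, multiplying it by a polynomial of smaller degree with the same sign changes would contradict orthogonality. We may therefore take $V$ to be a positive multiple of $\prod_{i=1}^d(y+x_i)$, with distinct $x_i>0$. In particular, its coefficients are positive.

For $y>0$, put
$$E(y)=\int\frac{V(-x)}{x+y}\,d\nu,\qquad I(y)=\int\frac{V(-x)^2}{x+y}\,d\nu.$$
Scale $V$ so that $I(1)=1$. Since $(x+1)/(x+y)\le(1+y)/y$, we have $I(y)\le(1+y)/y$.

For any polynomial $W$ of degree at most $d$, orthogonality to $(W(-x)-W(y))/(x+y)$ gives
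$$\int\frac{V(-x)W(-x)}{x+y}\,d\nu=W(y)E(y).\tag{7}$$
Taking $W=V$ shows that $E=I/V>0$.

**The polynomial $U$.** Define
$$U(y)=\int\frac{V(y)\,\omega(-x)^2-V(-x)\,\omega(y)^2}{x+y}\,d\nu.$$
The integrand is a polynomial in $x$ and $y$, of degree at most $2d-1$ in $x$. So $U$ is a polynomial, and
$$y^{\theta-1}V(y)-U(y)=\omega(y)^2E(y)\qquad(y>0).\tag{8}$$
As $y\to\infty$, we have $I(y)\to0$, so (8) gives $U(y)=o(y^d)$. Hence $\deg U\le d-1$.

Let $V_i(y)=V(y)/(y+x_i)$. The definition of $U$ and orthogonality give, respectively,
$$U(-x_i)=\omega(-x_i)^2\int V_i(-x)\,d\nu,\qquad V_i(-x_i)\int V_i(-x)\,d\nu=\int V_i(-x)^2\,d\nu>0.$$
For the second identity, note that $V_i(-x)\big(V_i(-x)-V_i(-x_i)\big)$ is $V(-x)$ times a polynomial of degree $d-2$. Thus $U(-x_i)/V_i(-x_i)>0$. By Lagrange interpolation,
$$U=\sum_i\frac{U(-x_i)}{V_i(-x_i)}\,V_i,$$
so $U$ has nonnegative coefficients.

**The estimates.** By (6) and the inequality $(1+y)/(x+y)\le(1+x)/x$,
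$$\int\frac{R(-x)^2}{x+y}\,d\nu\le\frac1{1+y}\int\frac{x\,d\mu}{(1+x)^3}=\frac{\sin\pi\theta}\pi\cdot\frac{\Gamma(1+\theta)\Gamma(2-\theta)}{2(1+y)}=\frac\tau{2(1+y)}.$$
Apply Cauchy–Schwarz to (7) with $W=R$, and use the last inequality in (6). This yields
$$E(y)^2\le\frac{2\tau\,I(y)}{(1+y)\,y^2\,p(-\sqrt y)^4}.\tag{9}$$
At $y=1$, this reads $V(1)^{-2}\le\tau/p(-1)^4$. Together with (5), it proves the bound on $V(1)$.

For general $y$, combine (8) and (9) with $I(y)\le(1+y)/y$ to get
$$0\le y^\theta V(y)-yU(y)=y\,\omega(y)^2E(y)\le\sqrt{2\tau}\;y^{-1/2}(1-y)^4\,p(\sqrt y)^2.$$
By (5), $(1-y)^4p(\sqrt y)^2\le(1+y)^{k+4}=(1+y)^n$. □

*Proof of Theorem 6.* Let $G_1(y)=yU(y)$ and $G_2(y)=y^\theta V(y)$, and let $Z_j=\int_0^\infty G_j(u)(1+u)^{-\beta-1}du$. Define
$$F(y)=\frac{(1+y)^\beta}{Z_1}\left[\int_y^\infty\frac{G_1(u)\,du}{(1+u)^{\beta+1}}+\int_0^y\frac{G_2(u)\,du}{(1+u)^{\beta+1}}\right].$$
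Since $G_1\le G_2$, the bracket lies between $Z_1$ and $Z_2$. Hence
$$(1+y)^\beta\le F(y)\le(Z_2/Z_1)(1+y)^\beta.$$

Next we check that $F$ has the required form. For an integer $0\le\ell<\beta$, put $A_\ell=(\beta-\ell)\binom\beta\ell>0$. Then
$$A_\ell(1+y)^\beta\int_y^\infty\frac{u^\ell\,du}{(1+u)^{\beta+1}}=\sum_{j=0}^\ell\binom\beta jy^j,$$
$$A_\ell(1+y)^\beta\int_0^y\frac{u^{\beta-1-\ell}\,du}{(1+u)^{\beta+1}}=\sum_{j=0}^\ell\binom\beta jy^{\beta-j}.$$
To verify the first identity, divide by $(1+y)^\beta$. The two sides then have the same derivative and vanish at infinity. The second follows from the substitutions $y\mapsto1/y$ and $u\mapsto1/u$.

The monomials of $G_1$ are $u^\ell$ with $1\le\ell\le n-2$. Those of $G_2$ are $u^{\beta-1-\ell}$ with $1\le\ell\le n-1$. So $F$ is a nonnegative combination of powers $y^j$ and $y^{\beta-j}$, with all exponents in $[0,\beta]$.

It remains to bound $Z_2/Z_1$. By Lemma 9,
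$$Z_2-Z_1\le\sqrt{2\tau}\int_0^\infty\frac{du}{\sqrt u\,(1+u)}=\pi\sqrt{2\tau}.$$
For $0\le r\le\beta-1$, log-convexity and symmetry of the beta function, followed by the duplication formula, give
$$\int_0^\infty\frac{u^r\,du}{(1+u)^{\beta+1}}\ge\mathrm B\Big(\frac{\beta+1}2,\frac{\beta+1}2\Big)=2^{-\beta}\,\mathrm B\Big(\frac12,\frac{\beta+1}2\Big)\ge2^{-\beta}\sqrt{\frac{2\pi}\alpha}.$$
The last step uses $\Gamma(t+\frac12)\le\sqrt t\,\Gamma(t)$. Sum this inequality over the monomials of $G_2$ and use $\beta-k<5$ to obtain
$$Z_2\ge V(1)\,2^{-\beta}\sqrt{\frac{2\pi}\alpha}\ge\frac{\rho^k}{128\sqrt\tau}\sqrt{\frac{2\pi}\alpha}.$$
Therefore $\delta:=1-Z_1/Z_2\le227\,\tau\sqrt\alpha\,\rho^{-k}$. Since $k\ge4$, $\alpha<k+7$ and $\tau\le1/4$, we have $\delta<1/6$. Hence $Z_2/Z_1-1=\delta/(1-\delta)\le\frac65\delta$, which proves the theorem. □

## C. Proof of Theorem 7

Let $\varphi(y)=(1+y)^\alpha-1-\alpha y$. This function is positive for $y>0$. It is asymptotic to $\binom\alpha2y^2$ at $0$ and to $y^\alpha$ at $\infty$. We first show how to turn a comparison of moments into a pair of mechanisms.

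**Lemma 10.** *Let $\alpha>1$. Let $\nu_1,\nu_2$ be nonzero, finitely supported positive measures on $(0,\infty)$ with $\int y^sd\nu_1\le\int y^sd\nu_2$ for all $s>1$. Then*
$$1+\eta^*(\alpha)\ge\frac{\int\varphi\,d\nu_1}{\int\varphi\,d\nu_2}.$$

*Proof.* Given a finitely supported measure $\nu$, take $\gamma$ smaller than every point of its support, and then take $t>0$ small. For each atom $y$, put $x=y/\gamma$ and create two outcomes, whose probabilities under $(P,Q)$ are
$$t\,\nu\{y\}\cdot(x,1)\qquad\text{and}\qquad t\,\nu\{y\}\cdot(1,x).$$
One further outcome receives the remaining probability, which is the same under $P$ and $Q$. Let $\mathcal M^\nu$ sample from $P$ when $\star$ is in the dataset and from $Q$ otherwise.

The pair is symmetric, so $\mathcal M^\nu$ attains the curve $\epsilon^\nu$ given by
$$e^{(s-1)\epsilon^\nu(s)}=1+t\int\psi_s(y/\gamma)\,d\nu,\qquad\psi_s(x)=x^s(1-x^{1-s})(1-x^{-s}).$$
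For any $c>0$, the function $r\mapsto1-e^{-cr}$ is increasing and concave and vanishes at $0$. Hence $\frac{1-(y/\gamma)^{-c}}{1-(1/\gamma)^{-c}}$ lies between $1$ and $\frac{\log(y/\gamma)}{\log(1/\gamma)}$. It follows that
$$\frac{\psi_s(y/\gamma)}{y^s\,\psi_s(1/\gamma)}\to1\quad\text{as }\gamma\to0,\text{ uniformly in }s>1.$$
Fix $0<\xi<1$. For all small $\gamma$ and all admissible $t$, the mechanism $\mathcal M^{\xi\nu_1}$ therefore obeys $\epsilon^{\nu_2}$. Any black-box bound $B$ with slack $\eta$ must then satisfy
$$\epsilon_{\mathcal M^{\xi\nu_1}_\gamma}(\alpha)\le B(\gamma,\epsilon^{\nu_2})\le(1+\eta)\,\epsilon_{\mathcal M^{\nu_2}_\gamma}(\alpha).\tag{10}$$

With $a$ and $\tilde a$ as in the proof of Lemma 3,
$$\lim_{t\to0}\frac{\alpha-1}t\,\epsilon_{\mathcal M^\nu_\gamma}(\alpha)=\max_{f\in\{a,\tilde a\}}\int\Big[f(y/\gamma)+\frac y\gamma f(\gamma/y)\Big]d\nu.$$
As $\gamma\to0$, the second summand vanishes, because $f(\gamma/y)=O(\gamma^2)$. The first summand tends to $\varphi(y)$ for $f=a$, and to $(1+y)^{1-\alpha}-1+(\alpha-1)y$ for $f=\tilde a$. The latter is at most $\varphi(y)$, as one sees by comparing second derivatives. So the maximum tends to $\int\varphi\,d\nu$.

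Divide (10) by $t$, and let $t\to0$, $\gamma\to0$ and $\xi\to1$, in that order. □

**Part (a).** Let $L>1$ and $A=L^{1+\alpha/2}$. Take
$$\nu_1=\delta_1,\qquad\nu_2=\tfrac12\big(A\,\delta_{1/L}+A^{-1}\delta_L\big).$$
The moment condition is the AM–GM inequality. As $L\to\infty$, $\int\varphi\,d\nu_2=O(L^{\alpha/2-1})\to0$. Lemma 10 gives $\eta^*(\alpha)=\infty$.

**Part (b).** Fix $\xi>0$ and an integer $j\ge1$ with $\xi(1+\xi)^{j-1}\ge1$. Then $u\le1+\xi+\xi u^j$ for all $u\ge0$. Write $\chi_L=L^2\delta_{1/L}+L^{-\alpha}\delta_L$, and take
$$\nu_1=\chi_L,\qquad\nu_2=(1+2\xi)\delta_1+\xi\chi_{L^j}.$$
The $s$th moment of $\nu_1$ is $u+v$, where $u=L^{2-s}$ and $v=L^{s-\alpha}$. For large $L$ we have $uv=L^{2-\alpha}\le\xi^2$, so $\min(u,v)\le\xi$ for every $s$. Thus
$$u+v\le1+2\xi+\xi(u^j+v^j),$$
and the right side is the $s$th moment of $\nu_2$. As $L\to\infty$, $\int\varphi\,d\chi_L\to\binom\alpha2+1$. Apply Lemma 10, let $L\to\infty$, and then let $\xi\to0$. Since $\varphi(1)=2^\alpha-1-\alpha$, the claim follows.

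**Part (c).** We may assume that $\alpha$ is not an integer. Put $N=\lfloor\alpha\rfloor+2$. The idea comes from FitzGerald & Horn (1977) and Jain (2018): for $N+1$ distinct positive points $z_i$, the matrix $[(1+z_iz_j)^\alpha]$ is not positive semidefinite. We prove a quantitative form of this fact for suitably chosen points.

Define $1=x_0>x_1>\dots>x_N=-1$ and weights $c_i$ by
$$\frac{\sqrt2\,x_i}{\sqrt{1+x_i^2}}=\cos\frac{i\pi}N,\qquad c_i=\prod_{j\ne i}(x_i-x_j)^{-1}.$$
The sign of $c_i$ is $(-1)^i$. For any polynomial $W$ of degree at most $N$, the sum $\sum_ic_iW(x_i)$ is the coefficient of $x^N$ in $W$. Hence the moments $M_r=\sum_ic_ix_i^r$ satisfy $M_r=0$ for $r<N$, and $M_N=1$. Since $x_{N-i}=-x_i$ and $c_{N-i}=(-1)^Nc_i$, we also have $M_r=0$ whenever $r-N$ is odd.

The polynomial $W(x)=(1+x^2)^{N/2}\,T_N\big(\sqrt2x/\sqrt{1+x^2}\big)$ has degree $N$ and leading coefficient $T_N(\sqrt2)$. It satisfies $W(x_i)=(-1)^i(1+x_i^2)^{N/2}$. Therefore
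$$\sum_i|c_i|(1+x_i^2)^{N/2}=T_N(\sqrt2).\tag{11}$$

For $0<\zeta<1$, set
$$z_i=\frac{1+\zeta x_i}{1-\zeta x_i}>0,\qquad b_i=c_i\Big(\frac{1-\zeta x_i}{\sqrt2}\Big)^\alpha.$$
Then
$$b_ib_j(1+z_iz_j)^\alpha=c_ic_j(1+\zeta^2x_ix_j)^\alpha.\tag{12}$$
Write $\sum_{i,j}b_ib_j\,\delta_{z_iz_j}=\nu_2-\nu_1$, where $\nu_2$ collects the positive terms and $-\nu_1$ the negative terms. For every real $s$,
$$\int y^s\,d(\nu_2-\nu_1)=\Big(\sum_ib_iz_i^s\Big)^2\ge0.$$
So Lemma 10 applies. Using the cases $s=0$ and $s=1$, then (12) and the binomial series, we obtain
$$\int\varphi\,d(\nu_2-\nu_1)\le\sum_{i,j}c_ic_j(1+\zeta^2x_ix_j)^\alpha=\sum_{r\ge0}\binom\alpha r\zeta^{2r}M_r^2\le-\left|\binom\alpha N\right|\zeta^{2N}.$$
The last step holds because only $r=N,N+2,\dots$ contribute, and $\binom\alpha r<0$ for those $r$.

On the other hand, $0<1+\zeta^2x_ix_j\le\sqrt{(1+x_i^2)(1+x_j^2)}$ and $\alpha<N$. By (11) and (12),
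$$\int\varphi\,d\nu_2\le\sum_{i,j}|c_ic_j|(1+\zeta^2x_ix_j)^\alpha\le T_N(\sqrt2)^2\le\rho^N.$$
Apply Lemma 10 and let $\zeta\to1$. This gives $\eta^*(\alpha)\ge\big|\binom\alpha N\big|\,\rho^{-N}$. Finally,
$$\left|\binom\alpha N\right|=\frac{\tau\prod_{j=1}^{N-2}(\theta+j)}{N!}\ge\frac\tau{N(N-1)}\ge\frac\tau{(\alpha+1)(\alpha+2)},$$
which completes the proof. □
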